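\documentclass[a4paper]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A note on a two-dimensional proof of the conditional covariance
formula for elliptical distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jaworski and Pitera found a formula for the covariance matrix of an elliptical
random vector, given that a linear combination of its coordinates falls into a
Borel set. We give a simpler proof, under the same assumptions. It treats one
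linear functional at a time and reduces the formula to the expansion of the
variance of a sum of two random variables. The only property of elliptical laws
that it uses is the form of the characteristic function which defines them.
\end{abstract}

\section{Introduction}

Let $X$ be an elliptical random vector in $\bR^n$ with finite second moments,
let $Y=aX$ be a non-zero linear combination of its coordinates, and let
$B=\{Y\in B_1\}$ be an event of positive probability. The main theorem of
Jaworski and Pitera \cite[Theorem 4.1]{JawPit2017} says that
\[
\Var[X\mid B]=k(B)\Var[X]+\big(\Var[Y\mid B]-k(B)\Var[Y]\big)\beta\beta^T .
\]
Here $\beta=\Cov[X,Y]/\Var[Y]$, and the scalar $k(B)$ is a conditional variance
computed from a spherical pair $(V_1,V_2)$ with the same characteristic
generator as $X$. The proof in \cite{JawPit2017} rotates the stochastic
representation of $X$ and computes $n\times n$ moment matrices. Formulas of the
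same shape can also be derived from the theory of conditional elliptical laws
(see \cite{Cambanis,Framstad,Galarza}). The normal case is much easier, because
there the regression residual is independent of $Y$ (see
\cite{BieJelPit2026,JawPit2016}); it is an instance of the selection formula of
Pearson \cite{Pearson}.

In this note we show that the general case is about as easy as the normal one.
After standardisation, for every row vector $u$ the pair $(Y,uX)$ has the same
law as $(V_1,\,bV_1+sV_2)$, for suitable numbers $b$ and $s$. We expand the
conditional variance of $bV_1+sV_2$. The mixed term vanishes because the sign of
$s$ is arbitrary, and the two remaining terms are the formula.

The ingredients are classical. The representation of an elliptical pair is
standard (see e.g.\ \cite[Section 2.1]{FouSou}), and so is the use of sign
symmetry (see \cite{Eaton,JawPit2017}). For normal vectors, conditional
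variances of pairs are computed in this way in \cite{Boyer}, and a reduction of
all projections $uX$ to two independent variables appears in
\cite[Proposition 5]{BieJelPit2026}. Our contribution is the observation that
the two-dimensional argument needs no independence and gives the whole
elliptical theorem, including the value of $k(B)$.

Section~\ref{sec:preliminaries} fixes the notation, and Section~\ref{sec:K}
recalls the invariant which defines $k(B)$. Section~\ref{sec:matrix} contains
the proof of the formula (Theorem~\ref{T:main}), followed by a comparison with
the earlier arguments.

\section{Preliminaries}\label{sec:preliminaries}

We keep the notation of \cite{JawPit2017}. The column vector
$X\sim E_n(\mu,\Sigma,\psi)$ has a continuous distribution function, mean $\mu$,
positive definite covariance matrix $\Sigma$, and characteristic generator
$\psi$. The last condition means that
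\begin{equation}\label{eq:cf}
\bE\big[e^{iu(X-\mu)}\big]=\psi(u\Sigma u^T)=\psi(\Var[uX])
\qquad\text{for every row vector } u\in\bR^n .
\end{equation}
We do not assume that $X$ has a density. For an event $B$ with $\bP[B]>0$, the
symbols $\Var_B$ and $\Cov_B$ refer to the measure $\bP[\,\cdot\mid B]$. We fix
a row vector $a\neq0$, and define the {\it benchmark} and the vector of
regression coefficients by
\[
Y:=aX,\qquad \beta:=\frac{\Cov[X,Y]}{\Var[Y]}=\frac{\Sigma a^T}{a\Sigma a^T}.
\]
If $n=1$, then $X=\beta Y$ and the formula holds with any number in place of
$k(B)$. From now on, $n\geq2$.

\section{$K$-invariant}\label{sec:K}

Let $V=(V_1,V_2)\sim E_2(0,\mathrm{Id}_2,\psi)$, that is,
\begin{equation}\label{eq:cfV}
\bE\big[e^{i(xV_1+yV_2)}\big]=\psi(x^2+y^2),\qquad x,y\in\bR .
\end{equation}
The first two coordinates of $\Sigma^{-1/2}(X-\mu)$ form such a pair. By
\eqref{eq:cf} and \eqref{eq:cfV}, $V_1$ has the law of a standardised coordinate
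of $X$, so its distribution function $F_1$ is continuous.

\begin{definition}[{\cite[Definition 3.1]{JawPit2017}}]\label{def:K}
The {\it $K$-invariant} of a Borel set $A\subseteq[0,1]$ of positive Lebesgue
measure is
\[
K(\psi,A):=\Var[V_2\mid F_1(V_1)\in A].
\]
\end{definition}

The set $A$ merely describes the conditioning event on the quantile scale. For
every Borel set $B_1\subseteq\bR$ with $\bP[V_1\in B_1]>0$ we have
\begin{equation}\label{eq:K}
K(\psi,F_1(B_1))=\Var[V_2\mid V_1\in B_1].
\end{equation}
This change of scale is implicit in \cite{JawPit2017}. To justify it, let $N$ be
the union of the level sets of $F_1$ that contain more than one point. These are
countably many intervals, so $\bP[V_1\in N]=0$ by the continuity of $F_1$. For
$v\notin N$, the conditions $F_1(v)\in F_1(B_1)$ and $v\in B_1$ are
equivalent.\footnote{The set $F_1(B_1)$ is admissible in
Definition~\ref{def:K}. Outside the countable set $F_1(N)$ it agrees with the
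preimage of $B_1$ under the quantile function, so it is Borel. Its Lebesgue
measure is $\bP[V_1\in B_1]$, as $F_1(V_1)$ is uniformly distributed.}

\section{Conditional variance/covariance matrices}\label{sec:matrix}

We now state and prove the formula. The proof uses the Cauchy--Schwarz
inequality and two uniqueness facts: a law is determined by its characteristic
function, and a symmetric matrix by its quadratic form.

\begin{theorem}[{\cite[Theorem 4.1]{JawPit2017}}]\label{T:main}
Let $X\sim E_n(\mu,\Sigma,\psi)$, $Y$ and $\beta$ be as in
Section~\ref{sec:preliminaries}. Suppose that $B_1\subseteq\bR$ is a Borel set
and that $B=\{Y\in B_1\}$ has positive probability. Then, with
$k(B):=K(\psi,F_Y(B_1))$,
\begin{equation}\label{eq:main}
\Var_B[X]=k(B)\Var[X]+\big(\Var_B[Y]-k(B)\Var[Y]\big)\beta\beta^T .
\end{equation}
\end{theorem}

\begin{proof}
Let $\sigma:=\sqrt{\Var[Y]}$. Replacing $X$, $a$, $B_1$ by $X-\mu$, $a/\sigma$,
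$(B_1-a\mu)/\sigma$ preserves $B$ and $F_Y(B_1)$, divides both variances of $Y$
by $\sigma^2$, and multiplies $\beta$ by $\sigma$. So we may assume that $\mu=0$
and $\Var[Y]=1$.

Fix a row vector $u$ and put $b:=u\beta=\Cov[uX,Y]$. By the Cauchy--Schwarz
inequality there is a real $s$ with $b^2+s^2=\Var[uX]$. For all $x,y\in\bR$,
\eqref{eq:cf} and \eqref{eq:cfV} give
\begin{align*}
\bE\big[e^{i(xY+y\,uX)}\big]
&=\psi\big(x^2+2bxy+(b^2+s^2)y^2\big)\\
&=\psi\big((x+by)^2+(sy)^2\big)
=\bE\big[e^{i(xV_1+y(bV_1+sV_2))}\big].
\end{align*}
Hence
\begin{equation}\label{eq:pair}
(Y,\,uX)\stackrel{d}{=}(V_1,\,bV_1+sV_2).
\end{equation}
In particular $F_Y=F_1$. So for $C:=\{V_1\in B_1\}$ we have
$\Var_C[V_1]=\Var_B[Y]$ and, by \eqref{eq:K}, $\Var_C[V_2]=k(B)$. Conditioning
each pair in \eqref{eq:pair} on its first coordinate lying in $B_1$, we get
\[
\Var_B[uX]=b^2\Var_B[Y]+2bs\Cov_C[V_1,V_2]+s^2k(B).
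\]
We could equally have chosen $-s$ instead of $s$, so the middle term is zero.
Substituting $s^2=\Var[uX]-b^2$ and $b=u\beta$ yields
\[
\Var_B[uX]=k(B)\Var[uX]+\big(\Var_B[Y]-k(B)\big)(u\beta)^2 .
\]
Thus the symmetric matrices on the two sides of \eqref{eq:main} have the same
quadratic form, and they are equal.
\end{proof}

Let us indicate which steps of the earlier arguments have been removed. The
proof in \cite{JawPit2017} starts from the representation
$X\stackrel{d}{=}\mu+RAU$, where $AA^T=\Sigma$ and $U$ is uniform on the sphere.
It chooses an orthogonal matrix $O$ which aligns the benchmark with the first
axis, applies $n-1$ reflections to find the conditional second moments in block
form, subtracts the product of the conditional means, and transforms the result
back by $AO^T$. Above, the representation and both changes of coordinates are
replaced by completing a square. The reflections and the block matrices are
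replaced by the choice of one sign.

The other route first describes the conditional law of $X$ given $Y$
\cite[Corollary 5]{Cambanis}, and then applies the law of total covariance. It
is carried out in \cite[Section 3.3.2]{Galarza} for vectors with a density, with
a block of coordinates restricted to a rectangle. A stochastic representation
valid for general selection sets is given in \cite[Proposition 1]{Framstad}.
This route gives more information than \eqref{eq:main}, but it is short only
once the conditional law is known. Without a density, that law is obtained by
splitting the uniform distribution on the sphere into independent pieces
\cite[Lemma 2]{Cambanis}. Moreover, the scalar factor is then expressed through
a conditional generator or radius, and still has to be identified with the
$K$-invariant. In our proof no conditional law given $Y=y$ appears, and the
factor is $\Var_C[V_2]$ from the outset.

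Finally, if $X$ is normal, then $V_1$ and $V_2$ are independent and $k(B)=1$.
In that case the proof becomes the regression argument of
\cite[Lemma 3.2]{JawPit2016} and \cite[Proposition 1]{BieJelPit2026}, applied to
one projection at a time.

\end{document}
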